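# DEEP SPLINE NETWORKS WITH A SUBLINEAR NUMBER OF KNOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the activations of a deep network are trained on $M$ samples under a $\mathrm{BV}^{(2)}$ penalty, the representer theorem of Aziznejad and Unser provides a global minimizer made of linear splines with up to $M$ knots per neuron. We lower this count for exact minimizers and any fixed architecture. When the penalty is commensurate with the data term, $M/2+O(1)$ knots per neuron suffice, which is sharp up to the additive constant. For least squares with noisy labels, an entire layer needs only $O(M^{1/5})$ knots, plus one for each time a sample falls exactly on a knot of a later layer. If the inputs are random and the pre-activations do not collapse, a network of depth $L$ needs $O(M^{\beta})$ knots in total, with $\beta=\frac12-\frac{3}{10}3^{1-L}$. The exponent $1/5$ is optimal, and the non-collapse hypothesis cannot be dropped.

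**Index Terms**— Deep spline, representer theorem, learned activations, sparsity, degrees of freedom.

## 1. INTRODUCTION

A representer theorem reduces a learning problem over a function space to one with finitely many parameters. For networks with trainable activations, Unser showed that second-order total-variation regularization leads to linear splines with at most $M-2$ knots per neuron, where $M$ is the sample size [2]. Aziznejad and Unser replaced this seminorm by a norm that controls the Lipschitz constant of the network, and obtained $M$ knots per neuron [1, Theorem 2]. Existence of solutions was established in [3], and slope constraints were added in [4, 5].

All these bounds are linear in $M$. The width bounds of related deep representer theorems are at least linear as well [6, 7, 8]. Yet far fewer knots are observed in practice [3].

For convex models there is a statistical explanation. In convex regression and additive trend filtering, the expected number of knots is essentially the number of degrees of freedom [9, 10]. Together with the estimation rates of [11], this points to the order $M^{1/5}$, which we do not claim as new for such models. Depth creates two obstacles. The problem becomes nonconvex, so the fit may jump with the labels. Moreover, a hidden knot may serve only to hold a sample on a kink of a later activation, and then contributes no degree of freedom.

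In this paper, we address both obstacles and obtain what is, to our knowledge, the first deep-spline representer theorem with a sublinear number of knots. Several ideas are borrowed. The merging of adjacent knots is from Debarre *et al.* [12]. The use of a convex potential and Alexandrov's theorem for nonconvex least squares is from Hansen and Sokol [13]. They study the trace of its Hessian, whereas we use a localized determinant, in the spirit of covering bounds for the Wills functional [14]. Our count of the samples that lie on kinks adapts the "connect the dots" argument of [15].

## 2. MATHEMATICAL DESCRIPTION

### 2.1. Notations and Definitions

As in [1], activations are measured by the $\mathrm{BV}^{(2)}$-norm
$$\|\sigma\|=\mathrm{TV}^{(2)}(\sigma)+|\sigma(0)|+|\sigma(1)-\sigma(0)|,$$
where $\mathrm{TV}^{(2)}(\sigma)$ is the total variation of the measure $\sigma''$. The difference quotients of $\sigma$ lie in an interval of length $\mathrm{TV}^{(2)}(\sigma)$ that contains $\sigma(1)-\sigma(0)$. This gives the following property.

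**(P)** The difference quotients of $\sigma$ and the number $0$ lie in a common interval of length $\|\sigma\|$.

Let $h(x,\tau)=(x-\tau)_+-(1-x)(-\tau)_+-x(1-\tau)_+$. This function vanishes at $x=0$ and $x=1$. It equals $(x-\tau)_+$ if $\tau\ge1$ and $(\tau-x)_+$ if $\tau\le0$. A linear spline with knots $\tau_1<\dots<\tau_K$ satisfies
$$\sigma(x)=b_1+b_2x+\sum_{k=1}^K a_kh(x,\tau_k),\qquad \|\sigma\|=|b_1|+|b_2|+\sum_{k=1}^K|a_k|,\tag{1}$$
with $a_k\ne0$. A knot is *convex* if $a_k>0$ and *concave* otherwise. The *pieces* of $\sigma$ are the maximal intervals on which it is affine. We write $I(\sigma)$ for the number of sign changes of $(a_k)$.

A *tent* is a spline with three knots that equals $1$ at the middle one (the apex) and vanishes outside the other two (the feet). If the feet are at distances $d$ and $d'$ from the apex, its coefficients are $1/d$, $-(1/d+1/d')$, and $1/d'$.

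A network $\mathbf f=\mathbf z_L$ with widths $(N_0,\dots,N_L)$ is defined by
$$\mathbf z_0(\boldsymbol x)=\boldsymbol x,\qquad s_{n,\ell}=\mathbf w_{n,\ell}^T\mathbf z_{\ell-1},\qquad z_{n,\ell}=\sigma_{n,\ell}(s_{n,\ell}),\qquad\|\mathbf w_{n,\ell}\|_\infty=1 .$$
Its total norm is $\nu(\mathbf f)=\sum_{n,\ell}\|\sigma_{n,\ell}\|$. By (P), layer $\ell$ is Lipschitz for the $\ell_1$-norm with constant $\sum_n\|\sigma_{n,\ell}\|$.

The inputs $\boldsymbol x_1,\dots,\boldsymbol x_M$, with $M\ge2$, lie in a fixed bounded set $\mathcal X$. Positive constants $C,c$ may depend on the architecture, on $\mathcal X$, and on the fixed parameters of a statement. They never depend on $M$ or $\lambda$.

### 2.2. The Training Problem and Its Extremal Solutions

We consider
$$\min_{\mathbf f}\ \sum_{m=1}^M E\big(\mathbf y_m,\mathbf f(\boldsymbol x_m)\big)+R(\mathbf W)+\lambda\,\nu(\mathbf f),\tag{2}$$
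where $\lambda>0$, the loss $E$ is finite and nonnegative, and $R\not\equiv\infty$ is any $[0,\infty]$-valued function of the weights. This includes the problem of [1]. If $E$ and $R$ are lower semicontinuous, a solution exists by the Arzelà–Ascoli theorem, because $\|\cdot\|$ is lower semicontinuous under locally uniform convergence (compare [3]). We stack the labels into $\mathbf y\in\mathbb R^{MN_L}$ and the predictions into $\mathbf z\in\mathbb R^{MN_L}$.

The *nodes* of a neuron are $0$, $1$, and the values $s_{n,\ell}(\boldsymbol x_m)$. The *canonical interpolant* of its activation is the linear spline that agrees with it at the nodes and has knots only at interior nodes. Its slopes are successive averages of $\sigma'$, so its norm is no larger. Any solution thus yields a spline solution with the same weights and predictions.

In a spline network, $K_{n,\ell}$ is the number of knots of $\sigma_{n,\ell}$, and $K_\ell=\sum_nK_{n,\ell}$. A *contact* is a triple $(m,n,\ell)$ such that $s_{n,\ell}(\boldsymbol x_m)$ is a knot of $\sigma_{n,\ell}$. The number of contacts in layer $\ell$ is $T_\ell$.

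**Definition 1.** A spline solution is *extremal* if, among the spline solutions with the same weights and predictions, it has the fewest knots and, subject to this, the most contacts.

Every solution can be replaced by an extremal one with the same weights, predictions, and total norm.

Our first lemma bounds the number of inflections. At a solution, let $\Gamma=\sum_m\gamma_m$, where $\gamma_m$ is the pointwise Lipschitz constant of $E(\mathbf y_m,\cdot)$ at $\mathbf f(\boldsymbol x_m)$ for the $\ell_1$-norm. For a neuron $(n,\ell)$, let $\rho$ be the diameter of its set of nodes, and let $\Lambda=\prod_{j>\ell}\sum_i\|\sigma_{i,j}\|$.

**Lemma 1.** *Every spline solution with $\Gamma<\infty$ satisfies*
$$I(\sigma_{n,\ell})\le I^*_{n,\ell}:=1+\tfrac12\sqrt{\rho\,(3+\Gamma\Lambda/\lambda)} .$$

*Proof.* Write $\sigma=\sigma_{n,\ell}$ and assume that $I=I(\sigma)\ge2$. All knots lie between the extreme nodes. Otherwise, an outermost knot would contribute to (1) a term that vanishes at every node, and deleting it would lower the cost.

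Choose one knot in each run of equal signs, say $t_0<\dots<t_I$, and set $d_j=t_j-t_{j-1}$. Let $\pi=\sum_{j=1}^{I-1}\pm H_j$, where $H_j$ is the tent with apex $t_j$ and feet $t_{j\pm1}$, taken with the sign of the knot $t_j$. Then $|\pi|\le1$. Each coefficient of each signed tent is opposite in sign to that of $\sigma$ at the same knot. For small $\epsilon>0$, replacing $\sigma$ by $\sigma+\epsilon\pi$ therefore lowers $\mathrm{TV}^{(2)}$ by
$$2\epsilon\sum_{j=1}^{I-1}\Big(\frac1{d_j}+\frac1{d_{j+1}}\Big)\ge\epsilon\sum_{j=1}^{I-1}\frac8{d_j+d_{j+1}}\ge\frac{4\epsilon(I-1)^2}{\rho}.$$
The rest of the norm grows by at most $3\epsilon$, and the data term by at most $\Gamma\Lambda\epsilon+o(\epsilon)$. Optimality gives $4\lambda(I-1)^2/\rho\le3\lambda+\Gamma\Lambda$. □

Next, we turn knots into directions along which the penalty is flat. Let $\Omega(\mathbf z)$ be the infimum of $R+\lambda\nu$ over the networks with predictions $\mathbf z$. It does not depend on the labels. We call $\mathbf z$ *$k$-flat* if
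$$\Omega(\mathbf z+\mathbf v)+\Omega(\mathbf z-\mathbf v)\le2\Omega(\mathbf z)<\infty\tag{3}$$
for all small $\mathbf v$ in some subspace of dimension at least $k$.

Fix a layer $\ell$ of a spline network and add $\boldsymbol\alpha\in\mathbb R^{K_\ell}$ to its coefficients $a_k$. On each sample, the outputs of the layer change by a linear function $\dot{\mathbf z}_{m,\ell}(\boldsymbol\alpha)$. For $j>\ell$, define
$$\dot s_{m,n,j}=\mathbf w_{n,j}^T\dot{\mathbf z}_{m,j-1},\qquad \dot z_{m,n,j}=\sigma_{n,j}'\big(s_{n,j}(\boldsymbol x_m)\big)\,\dot s_{m,n,j},$$
using right derivatives. Let $Q_\ell$ be the rank of the linear forms $\dot s_{m,n,j}$ indexed by the contacts with $j>\ell$. Clearly, $Q_\ell\le\sum_{j>\ell}T_j$.

**Lemma 2.** *The prediction vector of an extremal solution is $(K_\ell-Q_\ell)$-flat for every $\ell$.*

*Proof.* Let $\mathcal A$ be the common kernel of these forms. It has dimension $K_\ell-Q_\ell$. Let $\mathcal P$ be the set of $\boldsymbol\alpha\in\mathcal A$ for which no coefficient takes the opposite sign and every non-contact value $s+\dot s$ stays in its original closed piece. This is a closed polyhedral neighborhood of $0$ in $\mathcal A$.

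By induction on $j$, the dotted quantities are the exact increments for $\boldsymbol\alpha\in\mathcal P$. The predictions thus become $\mathbf z+\mathbf J\boldsymbol\alpha$ for a linear map $\mathbf J$, while $\nu$ changes by $\langle\operatorname{sign}\mathbf a,\boldsymbol\alpha\rangle$. A solution attains $\Omega(\mathbf z)$, so (3) holds near $0$ in $\mathbf J\mathcal A$.

It remains to show that $\mathbf J$ is injective on $\mathcal A$. Suppose that $\mathbf J\boldsymbol\alpha=0$ with $0\ne\boldsymbol\alpha\in\mathcal A$. Optimality forces $\langle\operatorname{sign}\mathbf a,\boldsymbol\alpha\rangle=0$. Hence some $|a_k|$ decreases along the ray generated by $\boldsymbol\alpha$, and the ray leaves $\mathcal P$. The exit point is a solution with the same weights and predictions. Either a knot has disappeared there, or all contacts persist and a new one has appeared. Both cases contradict extremality. □

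## 3. BOUNDS ON FLAT DIRECTIONS AND CONTACTS

Let $\mathcal F_B$ be the set of networks with $\nu\le B$. Since $|\sigma(s)|\le\|\sigma\|(1+|s|)$, their pre-activations on $\mathcal X$ lie in a fixed interval $[-C,C]$.

**Lemma 3.** *For every $\epsilon>0$, there is a set of at most $\exp(C\epsilon^{-1/2})$ networks in $\mathcal F_B$ such that each member of $\mathcal F_B$ is within $\epsilon$ of one of them, uniformly on $\mathcal X$, in all pre-activations and outputs.*

*Proof.* On $[-C,C]$, each activation is a difference of two convex functions with bounded values and Lipschitz constants. By Bronshtein's theorem [16], such functions admit sup-norm $\epsilon$-nets of size $\exp(C\epsilon^{-1/2})$. The weights admit nets of size polynomial in $1/\epsilon$. Errors grow by a bounded factor in each layer, and doubling the radius lets us choose the net inside $\mathcal F_B$. □

Our assumption on the noise is the following.

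**(N)** Given the inputs, $\mathbf y$ has a density $e^{-U}$ with $U\in C^2$ and $\nabla^2U\preceq\varsigma^{-2}\mathbf I$.

It holds when independent Gaussian, logistic, or Student noise is added to arbitrary values. The network model need not be correct.

**Theorem 1** (Flat directions in nonconvex least squares)**.** *Let $\Omega:\mathbb R^d\to[0,\infty]$ be any function that is not identically infinite, and let $\mathbf y$ satisfy (N). Let $\mathcal Z\subset\mathbb R^d$ be compact and $A\ge1$. Suppose that, for every $t>0$, $\mathcal Z$ is covered by at most $\exp(At^{-1/2})$ closed Euclidean balls of radius $t$ centered in $\mathcal Z$. If $k\ge CA^{4/5}$, where $C$ depends only on $\varsigma$, then, with probability at least $1-e^{-k/2}$, no global minimizer of $\|\mathbf y-\mathbf z\|_2^2+\Omega(\mathbf z)$ that lies in $\mathcal Z$ is $k$-flat.*

*Proof.* We use two classical facts.

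- A finite convex function $\Psi$ has a second-order expansion almost everywhere (Alexandrov). Moreover, $\int p(\nabla\Psi)\det\nabla^2\Psi\le\int p$ for every Borel function $p\ge0$ [17, Section 4].
- If a process on a metric space $S$ has sub-Gaussian increments, then, with probability at least $1-2e^{-u^2}$, its oscillation is at most $C\big(\int_0^{\operatorname{diam}S}\sqrt{\log\mathcal N(t)}\,\mathrm dt+u\operatorname{diam}S\big)$. Here, $\mathcal N$ denotes covering numbers [18, Theorem 8.1.6].

*Step 1: Flatness expands volume.* The function
$$\Phi(\mathbf y)=\sup_{\mathbf z}\big\{\langle\mathbf y,\mathbf z\rangle-\tfrac12\|\mathbf z\|_2^2-\tfrac12\Omega(\mathbf z)\big\}$$
is finite and convex, and every minimizer $\mathbf z$ is a subgradient of $\Phi$ at $\mathbf y$. If $\mathbf z$ satisfies (3), testing $\Phi(\mathbf y\pm\mathbf v)$ with $\mathbf z\pm\mathbf v$ gives
$$\Phi(\mathbf y+\mathbf v)+\Phi(\mathbf y-\mathbf v)-2\Phi(\mathbf y)\ge\|\mathbf v\|_2^2 .$$
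Outside a null set, a $k$-flat minimizer therefore equals $\nabla\Phi(\mathbf y)$, and $\nabla^2\Phi(\mathbf y)\succeq0$ has at least $k$ eigenvalues that are at least $1$. Thus,
$$\det\big(\mathbf I+\nabla^2\Phi(\mathbf y)\big)\ge2^k.\tag{4}$$

*Step 2: Localization.* By (N),
$$U(\mathbf y+\mathbf v)\le U(\mathbf y)+\langle\nabla U(\mathbf y),\mathbf v\rangle+\|\mathbf v\|_2^2/(2\varsigma^2).\tag{5}$$
Since $e^{-U(\cdot+\mathbf v)}$ integrates to $1$, we get $\mathbb E\,e^{-\langle\nabla U,\mathbf v\rangle}\le e^{\|\mathbf v\|_2^2/(2\varsigma^2)}$ for all $\mathbf v$. The process $\mathbf z\mapsto\langle\nabla U(\mathbf y),\mathbf z\rangle$ thus has sub-Gaussian increments.

Set $r=A^{2/5}$ and cover $\mathcal Z$ by at most $e^{r^2}$ balls of radius $r$. Let $\mathcal Z_{\mathbf c}$ be the part of $\mathcal Z$ in the ball with center $\mathbf c$. Its entropy integral is at most $CA^{1/2}r^{3/4}=Cr^2$. With probability at least $1-2e^{-k}$,
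$$\sup_{\mathbf z\in\mathcal Z_{\mathbf c}}\langle\nabla U(\mathbf y),\mathbf z-\mathbf c\rangle\le C(r^2+r\sqrt k).\tag{6}$$
If $k/r^2$ is large enough, (5) and (6) imply that $U(\mathbf y+\mathbf z-\mathbf c)\le U(\mathbf y)+k/10$ for all $\mathbf z\in\mathcal Z_{\mathbf c}$.

*Step 3: Change of variables.* Let $S_{\mathbf c}$ be the set of $\mathbf y$ that satisfy (4), (6), and $\nabla\Phi(\mathbf y)\in\mathcal Z_{\mathbf c}$. With $\Psi(\mathbf y)=\frac12\|\mathbf y\|_2^2+\Phi(\mathbf y)-\langle\mathbf c,\mathbf y\rangle$, we obtain
$$\int_{S_{\mathbf c}}e^{-U}\le2^{-k}e^{k/10}\int e^{-U(\nabla\Psi)}\det\nabla^2\Psi\le2^{-k}e^{k/10}.$$
Summing over the centers bounds the probability of failure by $e^{r^2}(2e^{-k}+2^{-k}e^{k/10})$. This is at most $e^{-k/2}$ when $k/r^2$ is large enough. □

To count contacts, suppose that the inputs are i.i.d. with law $P$. We call a spline network *$D$-spread* if every neuron of a layer $\ell\ge2$ that has a knot satisfies
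$$P\{\boldsymbol x:s_{n,\ell}(\boldsymbol x)\in J\}\le D|J|\quad\text{for all intervals }J\text{ with }|J|\ge1/M .$$
This holds, in particular, when these pre-activations have densities bounded by $D$.

**Lemma 4.** *With probability at least $1-e^{-M^{1/3}}$, every $D$-spread spline network in $\mathcal F_B$ satisfies*
$$T_\ell\le C\big((MK_\ell)^{1/3}+K_\ell\log M\big),\qquad \ell=2,\dots,L .$$

*Proof.* For each $K\ge1$, put $\epsilon=\max\{(MK)^{-2/3},1/M\}$. Consider the sets
$$S=\{\boldsymbol x:\operatorname{dist}(\tilde s(\boldsymbol x),\{t_1,\dots,t_K\})\le2\epsilon\},$$
where $\tilde s$ is a pre-activation of a network in the net of Lemma 3 and the $t_i$ belong to an $\epsilon$-grid of $[-C,C]$. There are at most $e^{H}$ such sets, with $H=C(\epsilon^{-1/2}+K\log M)$.

The number $N_S$ of inputs in $S$ satisfies $\mathbb E\,e^{N_S}\le e^{2MP(S)}$. By Markov's inequality and a union bound over $S$ and $K$, with the stated probability,
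$$N_S\le2MP(S)+H+K+M^{1/3}\quad\text{for all }K\text{ and }S.$$

Now take a neuron with $K$ knots in a layer $\ell\ge2$ of a $D$-spread network. Round its pre-activation $s$ to the net, and its knots in $[-C,C]$ to the grid. The resulting set $S$ contains every input that makes a contact. On $S$, the value of $s$ is within $3\epsilon$ of a knot, so $P(S)\le6DK\epsilon$. Substituting and summing over the layer gives the claim. □

## 4. SUBLINEAR DEEP-SPLINE REPRESENTER THEOREM

### 4.1. Upper Bounds

We begin with a bound that involves no randomness.

**Theorem 2** (Arbitrary data)**.** *Every extremal solution of (2) with $\Gamma<\infty$ satisfies*
$$K_{n,\ell}\le\min\big\{M,\ \lceil M/2\rceil+I^*_{n,\ell}\big\}.$$

*Proof.* Replace $\sigma_{n,\ell}$ by its canonical interpolant. The network remains a solution, with the same $\rho$, $\Gamma$, and $\Lambda$. Group the interior nodes, of which there are at most $M$, into consecutive pairs and at most one singleton.

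If a pair carries two knots of equal sign, replace
$$a(x-t)_++a'(x-t')_+\quad\text{by}\quad(a+a')\Big(x-\frac{at+a't'}{a+a'}\Big)_+ .$$
This changes neither the norm nor the values at the nodes. By Lemma 1, at most $I^*_{n,\ell}$ pairs carry knots of opposite signs. The resulting activation satisfies the bound, and extremality implies that the original one has no more knots. □

For example, take the squared loss with $\lambda\ge\lambda_0M$ and $\|\mathbf y\|_2^2\le CM$. Comparison with zero activations gives $\|\mathbf y-\mathbf z\|_2^2+\lambda\nu\le\|\mathbf y\|_2^2$. Since $\Gamma\le2\sqrt M\,\|\mathbf y-\mathbf z\|_2$, every solution satisfies
$$\nu\le C,\qquad\Gamma\le C\lambda,\qquad I^*_{n,\ell}\le C.\tag{7}$$
Theorem 2 then reads $K_{n,\ell}\le M/2+C$. The same comparison applies to Lipschitz losses with bounded $E(\mathbf y_m,0)$, such as the hinge and logistic losses.

With noise, the order of magnitude changes.

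**Theorem 3** (Noisy labels)**.** *Consider (2) with the squared Euclidean loss, any $R$, and any $\lambda>0$. Assume (N), and fix $B,D>0$.*

*(i) With probability at least $1-e^{-M^{1/5}}$, every extremal solution with $\nu\le B$ satisfies*
$$K_\ell\le CM^{1/5}+Q_\ell\le CM^{1/5}+\sum_{j>\ell}T_j,\qquad\ell=1,\dots,L.\tag{8}$$

*(ii) If the inputs are i.i.d., then, with probability at least $1-2e^{-M^{1/5}}$, every such solution that is $D$-spread satisfies*
$$K_\ell\le CM^{\beta_\ell},\qquad\beta_\ell=\tfrac12-\tfrac3{10}\,3^{\ell-L},\qquad\ell=1,\dots,L.\tag{9}$$

Counted from the output, the exponents are $\frac15,\frac25,\frac7{15},\dots$. The whole network thus has $o(\sqrt M)$ knots, whereas the bound of [1] is $M\sum_{\ell\ge1} N_\ell$.

*Proof.* Condition on the inputs, and let $\mathcal Z$ be the closure of the set of prediction vectors of $\mathcal F_B$. A uniform error $\epsilon$ gives a Euclidean error of at most $\epsilon\sqrt{MN_L}$. By Lemma 3, Theorem 1 applies with $A=CM^{1/4}$ and an integer $k$ such that $2M^{1/5}\le k\le CM^{1/5}$. The predictions of a solution minimize $\|\mathbf y-\mathbf z\|_2^2+\Omega(\mathbf z)$. On the event of Theorem 1, Lemma 2 therefore gives $K_\ell-Q_\ell<k$ for all $\ell$. This is (i).

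For (ii), we also use the event of Lemma 4 and argue by downward induction. The case $\ell=L$ is (8). If (9) holds for all $j>\ell$, then
$$K_\ell\le C\big(M^{1/5}+M^{(1+\beta_{\ell+1})/3}+M^{\beta_{\ell+1}}\log M\big).$$
Since $\beta_\ell=(1+\beta_{\ell+1})/3>\beta_{\ell+1}\ge1/5$, this is at most $CM^{\beta_\ell}$. □

In several settings, nothing has to be assumed about the solution. By the *standard model*, we mean the squared loss, a lower semicontinuous $R$, a parameter $\lambda\ge\lambda_0M$, and labels $\mathbf y_m=F(\boldsymbol x_m)+\boldsymbol\xi_m$. Here, $F$ is bounded by a fixed constant, and the $\boldsymbol\xi_m$ are i.i.d. $\mathcal N(0,\varsigma^2\mathbf I)$ and independent of the inputs.

**Corollary 1.** *In the standard model, each of the following holds with probability at least $1-3e^{-M^{1/5}}$.*

*(a) Problem (2) has a spline solution with $K_L\le CM^{1/5}$. If $N_1=\dots=N_L=1$, it has one with $\sum_\ell K_\ell\le CM^{1/5}$.*

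*(b) Impose the slope constraint $\sigma'_{n,\ell}\ge\eta>0$, as in [5]. Let $R$ be finite only on nonnegative weights (monotone networks), or only on square matrices with $|\det|\ge\eta$ (invertible networks). If the inputs are i.i.d. with a bounded density, some spline solution satisfies (9).*

*(c) Let the inputs be i.i.d., and add an independent offset, uniform on $[-\eta,\eta]$, to every pre-activation of every sample. Then some spline solution satisfies (9).*

*Proof.* With probability at least $1-e^{-M}$, we have $\|\mathbf y\|_2^2\le CM$, and hence (7).

(a) The first claim is (8). For the second, note that a spline with $I$ sign changes is convex or concave on each of $I+1$ intervals, each formed by the pieces adjacent to one run of knots. Together with (7), this gives the following property.

**(L)** Each activation has at most $C$ constant pieces, and each of its level sets contains at most $C$ points with nonzero right derivative.

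At width one, the form attached to a contact in layer $j>\ell$ is a multiple of $\dot z_{m,\ell}$, which depends on $m$ only through $s_{1,\ell}(\boldsymbol x_m)$. The multiple is zero if an intermediate right derivative vanishes. The samples on a constant piece of $\sigma_{1,\ell}$ contribute rank at most $2$. For the remaining contacts, (L) leaves at most $C$ values of $s_{1,\ell}(\boldsymbol x_m)$ per knot of layer $j$. Hence $Q_\ell\le C(1+\sum_{j>\ell}K_j)$, and downward induction in (8) proves the claim.

(b) The constraint is closed, and it is preserved by canonical interpolation and by the deletion of an outermost knot. Comparison with the activations $x\mapsto\eta x$ gives (7).

Call a piece *saturated* if its slope is $\eta$. A bounded saturated piece has a concave knot on its left and a convex knot on its right. The function $\pi$ of Lemma 1 decreases only from a convex $t_j$ to a concave $t_{j+1}$, where no such piece lies. Lemma 1 therefore remains valid, and each activation has at most $I+2\le C$ saturated pieces.

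In Definition 1, count saturated pieces together with contacts. In Lemma 2, require in $\mathcal A$ that the saturated pieces of layer $\ell$ keep their slope, and in $\mathcal P$ that the other slopes remain at least $\eta$. The proof is otherwise unchanged, and $\dim\mathcal A$ drops by at most $C$. Theorem 3 follows as before.

It remains to check that the solution is $C$-spread. In the monotone case, each pre-activation increases at a rate of at least $c$ along $(1,\dots,1)$, so Fubini's theorem applies. In the invertible case, $\boldsymbol x\mapsto(s_{n,\ell})_n$ is a piecewise-affine bijection whose Jacobian determinant is bounded away from zero. The image of $P$ then has bounded density and bounded support.

(c) Treat the offsets as additional input coordinates. All proofs are unchanged, and every spline network is $1/(2\eta)$-spread. □

### 4.2. Sharpness

Our examples use $q(u)=\int_1^2(u-t)_+\,\mathrm dt$. This function has norm $1$, equals $(u-1)^2/2$ on $[1,2]$, and equals $u-3/2$ for $u\ge2$. From now on, $n$ is the size of the grid $u_i=1+i/n$, $1\le i\le n$.

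**Proposition 1.** *Let $N_0=\dots=N_L=1$ and $R=0$.*

*(a) For $L=1$ and every $M\ge3$, there is a least-squares problem with $I^*<4$ in which every spline solution has at least $M/2-2$ knots.*

*(b) For every $L$ and $M=3n$, there is an instance of the standard model in which, with probability tending to one, every spline solution has at least $cM^{1/5}$ knots in total.*

*Proof.* The inputs are the grid and $p$ copies of each of $4$ and $5$. Let $\mathbf z^0$ be the samples of $q$, which is realized with $\nu=L$. Let $\mathbf g$ equal $1/p$ on the copies of $5$, $-1/p$ on those of $4$, and $0$ elsewhere. Take $\mathbf y=\mathbf z^0+\frac\lambda2\mathbf g+\boldsymbol\xi$.

For a solution $f$, set $\boldsymbol\Delta=\mathbf z-\mathbf z^0$ and $G=f(5)-f(4)$, so that $G-1=\langle\mathbf g,\boldsymbol\Delta\rangle$. Comparison with $q$ gives
$$\|\boldsymbol\Delta\|_2^2+\lambda\big(\nu-L-(G-1)\big)\le2\langle\boldsymbol\xi,\boldsymbol\Delta\rangle .$$
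By (P) and the arithmetic–geometric mean inequality,
$$\nu\ge LG_+^{1/L}\ge L+(G-1)-C_L(G-1)^2$$
for a constant $C_L$, with $C_1=0$. Also, $(G-1)^2\le2\|\boldsymbol\Delta\|_2^2/p$. If $4C_L\lambda\le p$, it follows that
$$\|\boldsymbol\Delta\|_2^2\le4\langle\boldsymbol\xi,\boldsymbol\Delta\rangle.\tag{10}$$

For (a), take $p=\lambda=1$ and $\boldsymbol\xi=0$. Then $\boldsymbol\Delta=0$, $\Gamma=2$, and $\rho\le6$, so $I^*<4$. A line meets a parabola at most twice, whence $2(K+1)\ge M-2$.

For (b), take $p=n$, $\lambda=n/(1+4C_L)$, and standard Gaussian noise. Use the cover from the proof of Theorem 1, with $r=CM^{1/10}$. Inequality (6) and a Gaussian tail bound for each $\langle\boldsymbol\xi,\mathbf c-\mathbf z^0\rangle$ give $\langle\boldsymbol\xi,\boldsymbol\Delta\rangle\le Cr(r+\|\boldsymbol\Delta\|_2)$ with probability tending to one. By (10), $\|\boldsymbol\Delta\|_2^2\le CM^{1/5}$.

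Let the function $f$ have $K$ knots. Form $2K+1$ blocks of $j=\lfloor n/(2K+1)\rfloor$ consecutive grid points. If $j<3$, then $K\ge cn$ for large $n$. Otherwise, $f$ is affine on at least $K+1$ blocks, and each contributes at least $cj^5/n^4$ to $\|\boldsymbol\Delta\|_2^2$. This gives $cn/(K+1)^4\le CM^{1/5}$. In both cases, $K\ge cM^{1/5}$ for large $n$.

Finally, at a knot of $f$, consider the first layer whose pre-activation is a knot. All earlier slopes are nonzero, since $f$ is not locally constant there. Property (L) gives $K\le C\sum_\ell K_\ell$. □

The last result shows that neither the contact term in (8) nor the spread hypothesis in (9) can be removed.

**Proposition 2.** *Take the widths $(2,2,1)$, and let $R$ fix the weights so that $f(u,v)=\sigma(\phi(u)+\psi(v))$. There are instances of the standard model, with $\lambda=M/12$, $\varsigma=1$, and i.i.d. inputs from a law $P_M$, in which, with probability tending to one, every spline solution has $K_1\ge cM/\log^2M$.*

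*Proof.* *Step 1: The data.* Let $n=\lfloor M/\log^2M\rfloor$. Form a list of $6n$ entries, consisting of the points $A_{i,j}=(u_i,\,2-q(u_i)+j)$ for $j\in\{-1,0,1\}$ and of $n$ copies of each anchor $(5,1)$, $(4,1)$, $(5,0)$. Define
$$G_1=f(5,1)-f(4,1),\qquad G_2=f(5,1)-f(5,0),$$
$$G_3=\frac1n\sum_i\big(f(A_{i,1})-2f(A_{i,0})+f(A_{i,-1})\big),\qquad G=G_1+\tfrac{15}{16}G_2+\tfrac1{16}G_3 .$$
Sharing the coefficients equally among copies, we write $G=\langle\mathbf g,\mathbf z\rangle$, where $\mathbf z$ is indexed by the list and $\|\mathbf g\|_2^2\le6/n$. The network $f^0$ with $\sigma=2(\cdot-2)_+$, $\phi=q$, and $\psi(v)=v$ has $\nu=4$ and $G_1=G_2=G_3=2$. Let $\mathbf z^0$ be its values on the list.

Draw $M$ entries uniformly from the list, with mean labels $\mathbf z^0+\frac n8\mathbf g$. Group the samples by entry and divide the cost by $M/(6n)$. Up to an additive constant, it becomes
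$$\sum_e\omega_e\big(z^0_e+\tfrac n8g_e+\xi_e-z_e\big)^2+\tfrac n2\,\nu .$$
Each entry is drawn about $(\log^2M)/6$ times. By Chernoff and Gaussian tail bounds, $\max|\omega_e-1|$ and $\max|\xi_e|$ tend to zero in probability. It thus suffices to treat deterministic sequences along which both tend to zero, and we may pass to subsequences.

*Step 2: Convergence.* By (P), $G_1\le\|\sigma\|\|\phi\|$ and $G_2\le\|\sigma\|\,|\psi(1)-\psi(0)|$. The products of numbers from two intervals containing $0$ lie in an interval whose length is at most the product of their lengths. Hence $G_3\le\|\sigma\|\|\psi\|$, and
$$G\le\|\sigma\|(\|\phi\|+\|\psi\|)\le\nu^2/4.\tag{11}$$
With $\boldsymbol\Delta=\mathbf z-\mathbf z^0$, comparison with $f^0$ gives
$$(1-o(1))\|\boldsymbol\Delta\|_2^2+\tfrac n2\big(\nu-4-\tfrac12(G-4)\big)\le o(\sqrt n)\|\boldsymbol\Delta\|_2 .$$
We have $2\sqrt{G_+}\ge4+\frac12(G-4)-\frac18(G-4)^2$ and $(G-4)^2\le6\|\boldsymbol\Delta\|_2^2/n$. For large $n$, therefore,
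$$\tfrac12\|\boldsymbol\Delta\|_2^2+\tfrac n2\big(\nu-2\sqrt{G_+}\big)\le o(\sqrt n)\|\boldsymbol\Delta\|_2 .$$
Both terms on the left are nonnegative. Thus $\|\boldsymbol\Delta\|_2^2=o(n)$, each $G_i\to2$, and $\nu\to4$. Near-equality in (11) forces $\|\sigma\|\to2$. It also forces $\|\phi\|$, $\|\psi\|$, and $|\psi(1)-\psi(0)|$ to tend to $1$.

Consequently, $\psi(v)\to\pm v$. We may assume the plus sign after passing to $(\sigma(-\,\cdot),-\phi,-\psi)$. This only moves the reference point $1$ in the norm of $\sigma$ to $-1$, which affects nothing below.

Let $\bar\sigma$ and $\bar\phi$ be locally uniform limits, and put $\bar s=\bar\phi+2-q$. Since $\|\boldsymbol\Delta\|_2^2=o(n)$, we have $\bar\sigma(\bar s(u)+j)=2j_+$ for $u\in[1,2]$ and $j\in\{-1,0,1\}$. As $\mathrm{TV}^{(2)}(\bar\sigma)\le2$, this forces $\bar\sigma=2(\cdot-\bar s(u))_+$. So $\bar\phi-q$ is constant on $[1,2]$, and $\|\bar\phi\|\le1$ gives $\bar\phi=q$.

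Hence all three activations converge to those of $f^0$. The residuals on each triple $(A_{i,j})_j$ are $\kappa(1,-2,1)+o(1)$, uniformly in $i$, with $\kappa=1/128$.

*Step 3: Exact structure for large $n$.* First, $\psi$ is affine. Indeed, shrinking one of its coefficients $a_k$ by a small $t$ saves $nt/2$ and leaves the anchors unchanged. Since $|h(v,\tau)|\le|v|\le3$ on the triples, the loss grows by at most $(48\kappa+o(1))nt$, which is less than $nt/2$.

Second, $\phi$ has no concave knot in $[1,2]$. Since $\phi\to q$, its convex knots become dense there. A concave knot would thus have a convex one in $[1,2]$ at distance $o(1)$. Shrinking both by $t$ would save $nt$ and change the loss by only $o(n)t$.

Third, let $\tau^-\le\tau^+$ be the extreme convex knots of $\sigma$ in $[\frac32,\frac52]$. The convex knots in this interval have total mass at least $2-o(1)$, so all other knots have total mass $o(1)$. Hence $\sigma'=o(1)$ to the left of $\tau^-$, $\sigma'=2+o(1)$ to the right of $\tau^+$, and $-o(1)\le\sigma'\le2+o(1)$ everywhere.

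We will use the following rule for tents whose support avoids the reference points of the norm. The norm does not increase if we subtract a small multiple of a tent whose feet are convex knots, or add a small multiple of one whose apex is a convex knot.

Let $s_i$ be the pre-activation of $\sigma$ at $A_{i,0}$. These are the only pre-activations in $[\frac32,\frac52]$, and their residuals are negative. None lies in $(\tau^-,\tau^+)$, since subtracting a tent with these feet would then lower the cost.

*Step 4: The pieces of $\phi$ are short.* The one-sided derivatives of the loss of triple $i$ with respect to $\phi(u_i)$ are $4\kappa(\sigma'(s_i\pm)-1)+o(1)$. They equal $-4\kappa+o(1)$ if $s_i<\tau^-$ and $4\kappa+o(1)$ if $s_i>\tau^+$. In all cases, their modulus is at most $4\kappa+o(1)$.

Let $a<b$ be consecutive knots of $\phi$ in $(1,2)$, and suppose that $[a,b]$ contains $k\ge40$ grid points. A suitable tent with apex $a$ raises $\phi$ at the first of them and at no other grid point. Optimality thus gives $s_i\ge\tau^-$ at the first point, and likewise at the last.

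On $[a,b]$, the sequence $s_i$ is strictly concave, because $\phi$ is affine there and $\psi$ is affine and increasing. All inner points therefore have $s_i>\tau^-$, hence $s_i\ge\tau^+$. By strict concavity again, all but four of the points have $s_i>\tau^+$.

Now subtract a small multiple of the symmetric tent with feet $a$ and $b$. Its values on the grid sum to at least $(k-3)/4>9$. The points with $s_i>\tau^+$ carry weight more than $5$, and the others carry at most $4$. The loss decreases while the norm does not increase, which is a contradiction.

Each such piece thus contains fewer than $40$ grid points. These pieces cover all but a length $o(1)$ of $[1,2]$, so $\phi$ has at least $n/50$ knots for large $n$. □

## 5. CONCLUSION

We have lowered the bound of $M$ knots per neuron in the deep-spline representer theorem. When the penalty is commensurate with the data term, the worst case is $M/2+O(1)$. With noisy labels, a layer needs $O(M^{1/5})$ knots beyond those accounted for by later contacts. The order $M^{1/5}$ is exact for networks of width one at every depth. Networks that do not collapse, including the monotone and invertible ones of Corollary 1, need $o(\sqrt M)$ knots in total, whereas collapse can force an almost linear number.

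The sublinear bounds are proved only for the squared loss, and their constants depend on the architecture. We do not know whether the hidden-layer exponents in (9) can be lowered to $1/5$.
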